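\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Distributed Personalization with Sampled Graph Attention: Approaching the Bayes Oracle on Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In personalized learning over a network, each agent combines its own data with its neighbors' models, and graph attention has been proposed for choosing the weights. The known guarantee for this mechanism is stationarity, which does not measure the quality of the predictions. We compare them with those of the Bayes oracle that knows the distribution of tasks. We keep the shared representation fixed and change the aggregation step: the attention scores are local log-likelihoods, and an agent transmits one model sampled from the attention weights in place of their average. Suppose that all degrees lie in $[d,2d]$ and that tasks are drawn independently from an unknown distribution on a known library of $Q\le d$ models. Let agents and oracle predict from at most $n-1$ of the $n$ local samples. We prove that their squared Hellinger distance, averaged over the agents and over $K$ rounds, is $\mathcal{O}((Q/d+1/K)\log d)$ from any fixed initialization. The bound needs no separation between tasks and involves neither the network size nor a spectral gap. Its term $Q/d$ is unavoidable in the worst case. We also quantify the cost of a misspecified library, of communities with different task distributions, and of polling few neighbors. For Gaussian tasks in fixed dimension $F$ with a sub-Gaussian task distribution, the bound holds with $Q=\mathcal{O}((\log d)^F)$. For well-specified convex Lipschitz losses on a ball, a variant with local gradient steps needs no library and has error $\mathcal{O}(1/\log d)$ independently of the dimension.
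\end{abstract}

\section{Introduction}\label{sec:intro}
Agents in a network often face different tasks and hold too few samples to solve them alone. A consensus model ignores their differences, and local training ignores what they have in common. Personalized methods lie between the two. The difficulty is that the right compromise depends on how the tasks are distributed, which no agent knows.

Tian \emph{et al.}~\cite{gatta} proposed to let the network learn this compromise. Their algorithm GATTA splits each model into a shared representation and a node-specific head, as in~\cite{fedrep}. An agent forms its head from a local term and a graph-attention average~\cite{gat} of its neighbors' heads, and passes the result on. The method performs well in experiments, also when few heads are transmitted, and its analysis bounds a gradient norm. This leaves the statistical question open. Can agents that only attend to each other's personalized heads predict as well as if the distribution of tasks had been given to them?

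In federated learning, statistical guarantees are available under structural assumptions or for restricted kinds of aggregation. Clustered methods recover separated clusters from a good initialization~\cite{ifca}. Weighted gradient averaging has optimal sample complexity when the dissimilarities are known~\cite{even}, and recent methods choose averaging weights from data~\cite{philippenko,fermanian}. Hierarchical Bayesian methods fit a parametric distribution of tasks at a server~\cite{fedpop,ozkara}. Without a server, a collaboration graph can be learned together with the models~\cite{zantedeschi}. The analyses of decentralized mixture and representation learning in~\cite{fedem,deprl} establish stationarity. The algorithms of~\cite{galante} have statistical guarantees for classes of agents with exactly equal means.

Matching the oracle for an arbitrary distribution is the aim of nonparametric empirical Bayes~\cite{robbins}. It is achieved by the maximum likelihood estimator~\cite{jiang} and by hierarchical posteriors~\cite{ignatiadis,cannella}, all computed from pooled data. Global guarantees for local iterations are harder to obtain even in that setting. Yan, Wang and Rigollet~\cite{wfr} combine reweighting with gradient steps. They show that the limit is optimal if the iteration converges and starts from a measure of full support. Zhou \emph{et al.}~\cite{zhou} prove global convergence of over-parameterized gradient EM for separated Gaussian mixtures.

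We answer the question above on networks of large degree, after modifying the aggregation step of~\cite{gatta}. An agent scores each head by its log-likelihood on the local data. It uses the softmax average for prediction, and it transmits a single head \emph{sampled} from the softmax weights. The heads in a neighborhood then act as a prior, although no agent transmits a distribution. On a complete graph this update is a close relative of stochastic EM~\cite{sem} and of the P\'olya urn sampler~\cite{escobar}, and we do not claim it as new there. Our contribution is a finite-time statistical analysis on general graphs of nearly equal degrees. The main obstacle is feedback. The same data are used in every round, so an agent's noise returns to it through its neighbors and can be mistaken for independent evidence.

The contributions are the following.
\begin{itemize}
\item For degrees in $[d,2d]$, independent datasets and a library of $Q\le d$ heads, we prove an oracle inequality for sampled attention (Theorem~\ref{t1}). The likelihoods are arbitrary positive densities. When the tasks are i.i.d.\ on the library and all neighbors are polled, the average error over $K$ rounds is $\mathcal{O}((Q/d+1/K)\log d)$. A message has $\lceil\log_2Q\rceil$ bits.
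\item We bound the information about an agent's dataset that returns to it (Lemma~\ref{l4}). The bound does not grow with the number of rounds, and it uses no contraction or mixing property of the dynamics.
\item Theorem~\ref{t1} allows sparse polling. If only $q$ heads of the library occur as tasks, polling $M$ neighbors per round adds $q/M$ to the error, up to a logarithmic factor.
\item For Gaussian tasks in fixed dimension $F$ with an i.i.d.\ sub-Gaussian task distribution, we obtain the error $\mathcal{O}((\log d)^{F+1}/d)$ over $d$ rounds (Corollary~\ref{c2}). With one sample per agent, this is within one logarithm of the lower bound for pooling the raw data of a neighborhood.
\item For well-specified convex Lipschitz losses on a ball, we replace the library by one local gradient step per round. With all heads started at zero and suitable parameters, the error is $\mathcal{O}(1/\log d)$ for every distribution of i.i.d.\ tasks and in every dimension (Theorem~\ref{t2}).
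\end{itemize}

Section~\ref{sec:pre} fixes the model and the benchmark, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:ex} applies them to particular tasks and topologies, and Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}
\subsection{System Model}
The agents are the $N$ nodes of a simple undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Agent $i$ has neighbor set $\cN_i$ and degree $d_i$. It holds one dataset $Y_i=(y_{i,1},\dots,y_{i,n})$, whose unknown density with respect to a fixed product measure is $f_i$. In the typical case the agent draws a task from an unknown distribution $\nu$ and then draws $n$ samples from that task. The density $f_i$ describes both draws. Thus agents with the same $f_i$ generally have different tasks.

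The shared representation is fixed throughout. Each head $w$ in a set $\cW$ specifies a known, strictly positive density $g_w$ for a dataset. Usually $g_w$ is a product over the samples, but we do not require this. In classification, a feature distribution common to all agents can be absorbed into the reference measure, so that $-\log g_w$ is the cross-entropy loss. For a nonzero finite measure $P$ on $\cW$ with total mass $|P|$, write
\begin{align*}
L_i(w)&=g_w(Y_i), & L_i(P)&=\int L_i(w)\,P(dw),\\
g_P&=\frac{1}{|P|}\int g_w\,P(dw), & \rho_i[P](dw)&=\frac{L_i(w)P(dw)}{L_i(P)}.
\end{align*}
Here $\rho_i[P]$ is the posterior of agent $i$ under the prior $P$.

\subsection{The Bayes Oracle}
Given the first $m$ samples, the optimal prediction of the next one is the conditional density $f_i(\cdot\,|\,y_{i,1:m})$. When the datasets are independent, access to the other agents' data cannot improve it. An agent that uses the prior $P$ predicts $g_P(\cdot\,|\,y_{i,1:m})$. With the squared Hellinger distance $h^2(g,g')=1-\int\sqrt{gg'}$, its error is
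\begin{equation}\label{eq:err}
\err_i(P)=\sum_{m=0}^{n-1}h^2\big(g_P(\cdot\,|\,y_{i,1:m}),\,f_i(\cdot\,|\,y_{i,1:m})\big).
\end{equation}
This compares the two learning curves at every sample size up to $n-1$. Total variation distance is at most $\sqrt{2h^2}$, so a small error gives nearly the oracle's risk for every loss that is Lipschitz in total variation.

In general the comparison cannot be extended to $m=n$. For Bernoulli tasks, datasets of size $n$ determine only the first $n$ moments of $\nu$, while predicting sample $n+1$ needs one more.

\subsection{Graph-Attention Aggregation}
In round $k$, GATTA~\cite{gatta} sets the head of agent $i$ to
\begin{equation}\label{eq:gatta}
w_i^{(k)}=\mu w_{i,lu}^{(k)}+(1-\mu)\,\sigma\Big(\sum_{j\in\cN_i}\alpha_{ij}^{(k)}w_j^{(k-1)}\Big).
\end{equation}
Here $\sigma$ is an activation function and $\mu>0$ is a fusion parameter. The free vector $w_{i,lu}$ and the softmax weights $\alpha_{ij}$ are trained on the local loss. The gradient in $w_{i,lu}$ is $\mu$ times the gradient in the head. For a convex loss, an agent whose gradient vanishes has therefore minimized its local loss, whatever the attention weights are. Stationarity alone cannot certify a gain from aggregating heads.

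\section{Distributed Learning with Sampled Graph Attention}\label{sec:alg}
\subsection{The Sampled Aggregation Method}
Suppose that the heads in circulation have the true distribution $\nu$. If every agent transmits its posterior mean, the next heads are less dispersed than $\nu$, by the law of total variance. If every agent transmits a posterior sample, the next heads again have distribution $\nu$. This invariance is familiar from iterated learning~\cite{griffiths}. It suggests replacing the combination in \eqref{eq:gatta} by a random choice.

Let $\kappa$ be a finite measure on $\cW$, representing the heads that an agent can propose by itself. Fix a polling probability $p\in(0,1]$. In round $k$, agent $i$ places each neighbor in a set $S_i^{(k)}$ independently with probability $p$, and forms
\begin{equation}\label{eq:P}
P_i^{(k)}=\frac1{d_i}\Big(\kappa+\frac1p\sum_{j\in S_i^{(k)}}\delta_{w_j^{(k-1)}}\Big).
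\end{equation}
It predicts with the prior $P_i^{(k)}$ and samples its next head from
\begin{equation}\label{eq:mix}
\rho_i[P_i^{(k)}]=\mu_i^{(k)}\rho_i[\kappa]+(1-\mu_i^{(k)})\sum_{j\in S_i^{(k)}}\alpha_{ij}^{(k)}\delta_{w_j^{(k-1)}},
\end{equation}
where
\[
\alpha_{ij}^{(k)}=\mathrm{softmax}_j\big(\log L_i(w_j^{(k-1)})\big),\quad
\mu_i^{(k)}=\frac{L_i(\kappa)}{d_iL_i(P_i^{(k)})}.
\]
So \eqref{eq:mix} has the two terms of \eqref{eq:gatta}, and the data determine the fusion parameter. A small $p$ saves communication, as pruning does in the communication-efficient version of GATTA.

\subsection{Two Choices of Local Update}
In \emph{sampled graph attention} (SGA), $\cW$ is a finite library of $Q$ heads and $\kappa$ is the counting measure on it. The library may be a grid or a collection of pretrained heads. Each agent evaluates the $Q$ likelihoods once. The initial heads are arbitrary but do not depend on the data.

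In \emph{gradient SGA} (G-SGA), $\cW$ is the closed ball of radius $R$ about the origin of $\mathbb{R}^F$ and $\kappa=\delta_0$. All heads start at zero, and the sampled head receives one projected gradient step of size $\eta$. Algorithm~\ref{alg1} covers both cases. All polls and draws use independent randomness.

\begin{algorithm}[t]
\small
\caption{Sampled Graph Attention}\label{alg1}
\For{$k=1,\dots,K$, at all agents $i$ simultaneously}{
Request $w_j^{(k-1)}$ from each neighbor $j$ with probability $p$\;
Form $P_i^{(k)}$ by \eqref{eq:P} and use it for prediction\;
Draw $u$ from $\rho_i[P_i^{(k)}]$\;
SGA: set $w_i^{(k)}=u$\;
G-SGA: set $w_i^{(k)}=\mathrm{Proj}_{\cW}\big(u+\eta\nabla\log L_i(u)\big)$\;
}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}
Let $\pi_i=d_i/\sum_jd_j$. For numbers or random variables $Z_i^{(k)}$, define
\[
\av{Z}=\frac1K\sum_{k=1}^K\sum_{i\in\mathcal V}\pi_i\,\E Z_i^{(k)},\qquad
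\Err=\av{\err_i(P_i^{(k)})}.
\]
Expectations cover the data and the algorithm. Since $h^2$ is convex, a bound on $\Err$ also holds for the predictions averaged over the rounds. Let $\cF_k$ be generated by all datasets and the first $k$ rounds, and put $\E_k=\E[\,\cdot\,|\,\cF_k]$. We write $I(\cdot\,;\cdot)$ for mutual information and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants, which we do not optimize.

\begin{assumption}[Degrees]\label{a1}
For some $d\ge2$, every degree satisfies $d\le d_i\le2d$.
\end{assumption}

\begin{assumption}[Independent Datasets]\label{a2}
The datasets $Y_1,\dots,Y_N$ are independent. We denote by $\zeta$ the fraction of edges $\{i,j\}$ with $f_i\ne f_j$.
\end{assumption}

\begin{assumption}[Convex Losses]\label{a3}
For every dataset $Y$, the function $w\mapsto-\log g_w(Y)$ is convex and differentiable on the ball $\cW$, with gradient norm at most $G$. Each $f_i$ equals $g_{\nu_i}$ for some probability measure $\nu_i$ on $\cW$.
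\end{assumption}

Assumption~\ref{a1} gives $1/(2N)\le\pi_i\le2/N$, so the unweighted average error is at most $2\,\Err$. In Assumption~\ref{a2}, $\zeta=0$ when tasks are assigned i.i.d., however different the realized tasks are. A positive $\zeta$ allows communities with their own task distributions, and the agents need not know these communities. Assumption~\ref{a3} is used only for G-SGA. Its first part holds with $G=\sqrt2\,n$ for a softmax layer on features of norm at most one.

The analysis uses four lemmas. The first two are standard. Lemma~\ref{l1} is the inequality behind add-one smoothing, and Lemma~\ref{l2} is a sequential form of an exponential inequality used in density estimation~\cite{zhang}.

\begin{lemma}\label{l1}
If $Z$ is a finite sum of independent $[0,1]$-valued random variables, then $\E[Z]\,\E[1/(1+Z)]\le1$. If $Z_1,\dots,Z_l$ are such sums and $x_0,\dots,x_l\ge0$ are constants, then
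\[
\E\log\Big(x_0+\sum_jx_j(1+Z_j)\Big)\ge\log\Big(x_0+\sum_jx_j\E Z_j\Big).
\]
\end{lemma}

\begin{lemma}\label{l2}
For every fixed nonzero finite measure $P$,
\[
\E\Big[e^{\err_i(P)}\sqrt{L_i(P)/f_i(Y_i)}\Big]\le\sqrt{|P|}.
\]
\end{lemma}

The third lemma carries the logarithmic potential of EM~\cite{csiszar} over to a graph. Let $\cN_i'=\{j\in\cN_i:f_j=f_i\}$ and $\zeta_i=1-|\cN_i'|/d_i$, so that $\sum_i\pi_i\zeta_i=\zeta$. Take probability measures $\nu_i$ on $\cW$ with $\nu_i=\nu_j$ whenever $f_i=f_j$, and put
\begin{gather*}
r_i(w)=\frac{L_i(w)}{L_i(\nu_i)},\qquad \bar r_i(w)=\frac1{d_i}\sum_{j\in\cN_i'}r_j(w),\\
c_i=\int r_i\bar r_i\,d\nu_i,\qquad \chi_i=\int\E[r_i^2]\,d\nu_i.
\end{gather*}

\begin{lemma}\label{l3}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Suppose that $r_i$ is bounded and $\E r_i(w)=1$ on the support of $\nu_i$. Then
\begin{equation}\label{eq:c}
\E[c_i\,|\,Y_i]=1-\zeta_i,\qquad \E(c_i-1)^2\le\zeta_i+\chi_i/d.
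\end{equation}
Let $V_i^{(k)}(w)>0$ be $\cF_k$-measurable with bounded logarithm, and let $U_i^{(k)}$ be integrable and $\cF_{k-1}$-measurable. Suppose that there are constants $\Lambda,\delta\ge0$ such that, on the support of $\nu_i$, we have $V_i^{(K)}\le e^{\Lambda}V_i^{(0)}$ and
\begin{equation}\label{eq:growth}
\E_{k-1}\log V_i^{(k)}\ge\log\Big(\frac1{d_i}\sum_{j\in\cN_i'}V_j^{(k-1)}r_j\,e^{U_j^{(k)}}\Big)-\delta.
\end{equation}
Then $\av{cU}\le\delta+\zeta+\Lambda/K$.
\end{lemma}

Lemma~\ref{l3} will show that the priors $P_i^{(k)}$ fit the training data about as well as the true ones. The next lemma shows that this fit does not come from feedback.

\begin{lemma}\label{l4}
Run SGA under Assumptions~\ref{a1} and~\ref{a2}, and suppose that $a_i^{(k)}=\E\log\big(f_i(Y_i)/L_i(P_i^{(k)})\big)$ is finite. For $0<s\le1/4$, let $\tilde P_i^{(k)}$ be formed by \eqref{eq:P} from the same heads, using an independent poll with $s$ in place of $p$. Then
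\begin{equation}\label{eq:info}
\av{I(Y_i;\tilde P_i^{(k)})}\le48\,s\,\av{a_+}+\frac{CQ\log d}{d}.
\end{equation}
\end{lemma}

The proof describes a random subset of the current heads through a subset half as large from the previous round, and continues backward. After about $\log_2d$ steps the subset is small enough to describe outright, so the earlier history plays no role. The factor $s$ in \eqref{eq:info} lets us combine this bound with Lemma~\ref{l3} and solve for both the fit and the information. Appendix~A proves the four lemmas.

For $1\le q\le Q$, define the approximation error of the library by
\[
\varepsilon_q=\sum_i\pi_i\min_{\nu}\KL(f_i\,\|\,g_\nu),
\]
where $\nu$ ranges over probability measures on $\cW$ with at most $q$ atoms.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $Q\le d$. For all $p\in(0,1]$, $K\ge1$ and $1\le q\le Q$, and every fixed initialization, SGA satisfies
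\[
\Err\le C\log\frac2p\cdot\Big[\varepsilon_q+\frac{q}{pd}+\Big(\frac Qd+\zeta+\frac1K\Big)\log d\Big].
\]
\end{theorem}

The algorithm does not use $q$, $\zeta$ or $N$. The proof is in Appendix~B. Taking $p=1$ and $q=Q$ gives the following rate.

\begin{corollary}\label{c1}
Let Assumption~\ref{a1} hold. If the datasets are i.i.d.\ with density $g_\nu$, for any distribution $\nu$ on a library of size $Q\le d$, then SGA with $p=1$ has $\Err\le C(Q/d+1/K)\log d$.
\end{corollary}

\begin{remark}
The term $Q/d$ is necessary in the worst case, even if raw data are shared. Take the complete graph on $d+1$ agents and $2\le Q\le d$. Under head $w$, let each sample equal $w$ with probability $1/2$ and otherwise be uniform on $\cW$. The data are a randomized function of $d+1$ draws from $\nu$, and the oracle's prediction at $m=0$ is the average of $\nu$ and the uniform distribution. The minimax $\ell_1$ error in estimating $\nu$ from these draws has order $\sqrt{Q/d}$~\cite{han}. Since $h^2(g,g')\ge\|g-g'\|_1^2/8$, every method has error $\Omega(Q/d)$ for some $\nu$.
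\end{remark}

A grid of heads grows exponentially with the dimension. For convex losses, gradient steps remove the dependence on the dimension, at the price of a much slower rate in $d$.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $pd\ge1$. For all $\eta>0$ and $K\ge1$, G-SGA satisfies
\begin{align*}
\Err\le{}&\frac{\eta G^2}{4}+\frac{R^2}{4\eta K}+\frac{e^{2R^2/\eta}}{2d}\\
&+C_0\Big(\frac1{pd}+\sqrt{\zeta+1/d}+pK\log d\Big),
\end{align*}
where $C_0$ depends only on $n$ and $GR$. In particular, if $\zeta=0$, the choices $\eta=4R^2/\log d$, $K=\lceil\log^2d\rceil$ and $p=d^{-1/2}$ give
\[
\Err\le\frac{G^2R^2+1}{\log d}+\frac{C_0'\log^3d}{\sqrt d},
\]
where $C_0'$ also depends only on $n$ and $GR$.
\end{theorem}

Appendix~C contains the proof. The task distribution may be continuous or multimodal, although every head starts at the same point.

\section{Examples}\label{sec:ex}
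This section works out consequences of Theorem~\ref{t1}. We report no numerical experiments.

\subsection{Continuous Task Distributions}
\begin{corollary}\label{c2}
Let Assumption~\ref{a1} hold and let $p=1$. Suppose that the agents independently draw tasks $\theta_i$ from a distribution $\nu$ on $\mathbb{R}^F$, and then their datasets.

(a) Suppose that the samples are i.i.d.\ $\mathsf N(\theta_i,I_F)$ given $\theta_i$, and that $\E\exp(\|\theta_i\|^2/R^2)\le2$. There is a library, depending only on $n,F,R$ and $d$, for which SGA has
\[
\Err\le C_1\Big(\frac{(\log d)^{F+1}}{d}+\frac{\log d}{K}\Big),
\]
where $C_1$ depends only on $n,F$ and $R$.

(b) Suppose that $Y_i$ has density $g_{\theta_i}$ given $\theta_i$, that $\nu$ is supported on the ball of radius $R$, and that $\KL(g_w\|g_{w'})\le\lambda\|w-w'\|^2$ on this ball. With a suitable net of the ball as library, SGA has
\[
\Err\le C(\lambda R^2+\log d)\,d^{-2/(F+2)}+\frac{C\log d}{K}.
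\]
\end{corollary}

The proof is in Appendix~D. For $n=1$, the error in part~(a) is the squared Hellinger error in estimating a Gaussian location mixture. Over a class of sub-Gaussian mixing distributions, the minimax error from $d+1$ pooled observations is at least of order $(\log d)^F/d$~\cite{kim}. With $K\ge d$, SGA is within one logarithm of this bound.

\subsection{Network Topologies}
An Erd\H{o}s--R\'enyi graph whose expected degree is a large multiple of $\log N$ satisfies Assumption~\ref{a1} with high probability. So do poorly connected graphs, such as long rings in which each agent is linked to its $d$ nearest agents.

Sparser connected graphs can be handled by relaying. The nodes of a connected graph with $N\ge3$ have a cyclic order in which consecutive nodes are at most three hops apart~\cite{karaganis}. For even $d<N$, link every agent to its $d/2$ predecessors and $d/2$ successors. The theorems apply to this $d$-regular overlay, and each polled head travels at most $3d/2$ hops.

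\subsection{Communication Cost}
Suppose that any two of $N\ge3$ agents may communicate, and that the tasks are i.i.d.\ on $q$ unknown heads of the library. Let $\epsilon\le1$ and $N\ge Q\epsilon^{-1}\log^2N$. Take $K=\lceil\epsilon^{-1}\log^2N\rceil$ and $pd=\min\{d,q\epsilon^{-1}\log N\}$, where $d=N-1$. Theorem~\ref{t1} gives $\Err=\mathcal{O}(\epsilon)$. Over the whole run an agent receives $\mathcal{O}(q\epsilon^{-2}\log^3N\log Q)$ bits in expectation. For comparison, a single message containing a likelihood vector or an estimated prior has $Q$ entries.

\section{Conclusion}\label{sec:con}
We showed that attention over personalized heads approaches the Bayes oracle on networks of large, nearly equal degrees when the transmitted head is sampled. For a library of $Q\le d$ heads, the statistical error is optimal in the worst case up to a logarithm. For convex Lipschitz losses, gradient steps give a slower rate that does not depend on the dimension.

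The results concern the modified rule \eqref{eq:mix} and make no claim about GATTA itself. They average over agents and rounds, and they keep the representation fixed. For generic heads, the degree that our bounds require is exponential in the dimension (Theorem~\ref{t1}) or in the inverse accuracy (Theorem~\ref{t2}). It remains open which task distributions allow polynomial degree, and whether the representation can be trained at the same time.

\section*{Appendix}
\setcounter{subsection}{0}
We use the Donsker--Varadhan inequality as in information-theoretic generalization bounds~\cite{xu,bu}. If $P$ takes finitely many values, $Y'$ is a copy of $Y_i$ independent of $P$, and $\phi(P,Y_i)$ is integrable, then
\begin{equation}\label{eq:dv}
\E\phi(P,Y_i)\le I(Y_i;P)+\log\E e^{\phi(P,Y')}.
\end{equation}
We also use that $\E[L_i(P)/f_i(Y_i)]\le|P|$ for every fixed measure $P$. In likelihood ratios we abbreviate $f_i(Y_i)$ to $f_i$.

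\subsection{Proof of the Lemmas}
\begin{proof}[Proof of Lemma~\ref{l1}]
Write $Z=\sum_jz_j$. By independence,
\[
\E[z_j]\,\E\frac1{1+Z}\le\E\frac{z_j}{1+Z-z_j}\le\E\frac{z_j}{\max\{1,Z\}}.
\]
Summing over $j$ proves the first claim. Jensen's inequality then gives $\E\log(1+Z)\ge\log\E Z$.

For the second claim, assume $x=x_0+\sum_jx_j\E Z_j>0$ and discard the terms with $\E Z_j=0$. By concavity,
\[
\log\frac{x_0+\sum_jx_j(1+Z_j)}{x}\ge\sum_j\frac{x_j\E Z_j}{x}\log\frac{1+Z_j}{\E Z_j}.
\]
Every term on the right has nonnegative expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Let $h_m^2$ be the $m$-th term of \eqref{eq:err}. After division by $\sqrt{|P|}$, the random variable in the lemma is
\[
\prod_{m=0}^{n-1}e^{h_m^2}\Big(\frac{g_P(y_{i,m+1}\,|\,y_{i,1:m})}{f_i(y_{i,m+1}\,|\,y_{i,1:m})}\Big)^{1/2}.
\]
Given $y_{i,1:m}$, factor $m$ has mean $e^{h_m^2}(1-h_m^2)\le1$. Integrate the samples in reverse order.
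\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
The variable $\bar r_i(w)$ is independent of $Y_i$. Its mean is $1-\zeta_i$ and its variance is at most $\E[r_i(w)^2]/d$. Since $r_i\,d\nu_i$ is a probability measure, the first part of \eqref{eq:c} follows, and
\begin{align*}
\E(c_i-1)^2&\le\E\int r_i(\bar r_i-1)^2d\nu_i\\
&=\int\E(\bar r_i-1)^2d\nu_i\le\zeta_i^2+\chi_i/d.
\end{align*}

Apply Jensen's inequality in \eqref{eq:growth} with the weights $r_j/(d_i\bar r_i)$, and multiply by $d_ir_i\bar r_i$. This gives
\begin{align*}
d_ir_i\bar r_i\,\E_{k-1}\log V_i^{(k)}\ge{}&d_ir_i\bar r_i(\log\bar r_i-\delta)\\
&+\sum_{j\in\cN_i'}r_ir_j\big(\log V_j^{(k-1)}+U_j^{(k)}\big).
\end{align*}
Both sides are zero if $\cN_i'$ is empty. Integrate against $\nu_i$ and sum over $i$. The relation $j\in\cN_i'$ is symmetric and implies $\nu_i=\nu_j$. So the total coefficient of the last bracket for a given $j$ is $d_jr_j\bar r_j$, which is also its coefficient on the left. Moreover,
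\[
\E[r_i\bar r_i\log\bar r_i]=\E[\bar r_i\log\bar r_i]\ge\E\bar r_i-1=-\zeta_i.
\]
Put $\Phi_k=\sum_i\pi_i\E\int r_i\bar r_i\log V_i^{(k)}d\nu_i$. The coefficients are $\cF_0$-measurable and $\E c_i\le1$, so
\[
\Phi_k\ge\Phi_{k-1}+\sum_i\pi_i\E[c_iU_i^{(k)}]-\zeta-\delta.
\]
Sum over $k$ and use $\Phi_K-\Phi_0\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
Let $J=\lceil\log_2d\rceil$ and $s_t=s2^{-t}$. Draw sets $A_0,\dots,A_J\subseteq\mathcal V$, independently of each other and of the run. The set $A_t$ contains each agent independently with probability $s_t$. Put $A=(A_0,\dots,A_J)$ and $\cU=\bigcup_tA_t$. Each agent lies outside $\cU$ with probability at least $1-2s\ge1/2$.

Define records of heads recursively by
\[
\tau_t^{(k)}=\big((w_i^{(k)})_{i\in A_t},\ \tau_{t+1}^{(k-1)}\big),
\]
where a record is empty if $k=0$ or $t=J+1$. With $Y=(Y_i)_{i\in\mathcal V}$ and $Y_\cU=(Y_i)_{i\in\cU}$, let
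\[
\Gamma_t^{(k)}=I\big(\tau_t^{(k)};Y\,\big|\,Y_\cU,A\big),\qquad
\Xi_{i,t}^{(k)}=\sum_{j\in A_t\cap\cN_i}\delta_{w_j^{(k)}}.
\]
The measure $\Xi_{i,t}^{(k)}$ is a function of $\tau_t^{(k)}$ and $A$. This is also true for $k=0$, because the initial heads are fixed.

\emph{Step 1: From records to single agents.} Fix a value of $A$, and write $I_A$ for mutual information at this value. Since the datasets are independent,
\[
\sum_{i\notin\cU}I_A(Y_i;\Xi_{i,t}^{(k)})\le\sum_{i\notin\cU}I_A(Y_i;\tau_t^{(k)})\le I_A(\tau_t^{(k)};Y\,|\,Y_\cU).
\]
The number $I_A(Y_i;\Xi_{i,t}^{(k)})$ depends only on $A_t\cap\cN_i$, which is independent of the event $i\notin\cU$. Its mean is at least $I(Y_i;\Xi_{i,t}^{(k)})$, because $A$ is independent of $Y_i$. Averaging over $A$ gives
\begin{equation}\label{eq:single}
\sum_iI(Y_i;\Xi_{i,t}^{(k)})\le2\Gamma_t^{(k)}.
\end{equation}

\emph{Step 2: Predicting a head from the next record.} Let $k\ge1$ and $t<J$. Let $\sigma_i$ be the law of $w_i^{(k)}$ given $\cF_{k-1}$. Write $P_i=P_i^{(k)}$ and $V_i=\E_{k-1}P_i$, and put
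\[
\hat P_i=\frac{\kappa}{d_i}+\frac{\kappa+\Xi_{i,t+1}^{(k-1)}}{s_{t+1}d_i}.
\]
By the definition of $\rho_i$,
\begin{align}
\KL(\sigma_i\|\rho_i[\hat P_i])={}&\KL(\sigma_i\|\rho_i[V_i])+\log\frac{L_i(\hat P_i)}{L_i(V_i)}\notag\\
&+\sum_w\sigma_i(w)\log\frac{V_i(w)}{\hat P_i(w)}.\label{eq:three}
\end{align}

For the first term we use an argument from importance-weighted inference~\cite{domke}. Given $\cF_{k-1}$, the pair $(P_i,w_i^{(k)})$ takes the value $(P,w)$ with probability $\Pr(P_i=P)P(w)L_i(w)/L_i(P)$. Replacing the denominator by $L_i(V_i)$ gives another probability law, whose second marginal is $\rho_i[V_i]$. By data processing,
\[
\KL(\sigma_i\|\rho_i[V_i])\le\E_{k-1}\log\frac{L_i(V_i)}{L_i(P_i)}.
\]
Lemma~\ref{l1}, applied to the randomness of $A_{t+1}$, gives $\E_{k-1}\log\hat P_i(w)\ge\log V_i(w)$. So the last term of \eqref{eq:three} has nonpositive mean. Finally, $\E|\hat P_i|\le1+4Q/(s_td)$. Using \eqref{eq:dv}, we obtain
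\begin{align}
\E\KL(\sigma_i\|\rho_i[\hat P_i])&\le a_i^{(k)}+\E\log\frac{L_i(\hat P_i)}{f_i}\notag\\
&\le a_i^{(k)}+I(Y_i;\Xi_{i,t+1}^{(k-1)})+\frac{4Q}{s_td}.\label{eq:onehead}
\end{align}

\emph{Step 3: The recursion.} By the chain rule,
\[
\Gamma_t^{(k)}-\Gamma_{t+1}^{(k-1)}=I\big((w_i^{(k)})_{i\in A_t};Y\,\big|\,\tau_{t+1}^{(k-1)},Y_\cU,A\big).
\]
Write the right side as a difference of two conditional entropies. The product law $\prod_{i\in A_t}\rho_i[\hat P_i]$ is a function of the conditioning variables, since $A_t\subseteq\cU$. So the first entropy is at most the cross-entropy against this law. The second is at least the entropy given $\cF_{k-1}$ and $A$, under which the heads have law $\prod_{i\in A_t}\sigma_i$. As $A_t$ is independent of $A_{t+1}$ and of the run,
\[
\Gamma_t^{(k)}-\Gamma_{t+1}^{(k-1)}\le s_t\sum_i\E\KL(\sigma_i\|\rho_i[\hat P_i]).
\]
With \eqref{eq:single} and \eqref{eq:onehead} this becomes
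\[
\Gamma_t^{(k)}\le(1+2s_t)\Gamma_{t+1}^{(k-1)}+s_t\sum_ia_i^{(k)}+\frac{4NQ}{d}.
\]
Let $\gamma_t=(NK)^{-1}\sum_{k=1}^K\Gamma_t^{(k)}$. All the $\Gamma_t^{(k)}$ are nonnegative and $\Gamma_t^{(0)}=0$. Hence
\[
\gamma_t\le(1+2s_t)\gamma_{t+1}+2s_t\av{a_+}+4Q/d.
\]
The entropy of the last record gives $\gamma_J\le s_J\log Q\le Q/d$. Also $\sum_ts_t\le2s$ and $\prod_t(1+2s_t)\le e^{4s}\le3$. Therefore
\[
\gamma_0\le12s\av{a_+}+3(4J+1)Q/d.
\]
The pair $(Y_i,\tilde P_i^{(k)})$ has the same law as the pair $\big(Y_i,(\kappa+\Xi_{i,0}^{(k-1)}/s)/d_i\big)$. By \eqref{eq:single} and $\pi_i\le2/N$, the left side of \eqref{eq:info} is at most $4\gamma_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
\begin{proof}
Assume $\varepsilon_q<\infty$, and let $\Delta$ denote the square bracket in the theorem. Put $\Lambda=\log(2d+1)$, so that $1\le\Lambda\le3\log d$.

Choose minimizers $\nu_i$ in the definition of $\varepsilon_q$, equal for equal $f_i$. They exist by compactness and lower semicontinuity. For an atom $w$ of $\nu_i$ we have $r_i(w)\le1/\nu_i(w)$. For small $|x|$, replacing $\nu_i$ by $(1-x)\nu_i+x\delta_w$ is allowed and changes the divergence by $-\E\log(1+x(r_i(w)-1))$. The derivative at zero must vanish, so $\E r_i(w)=1$. Consequently $\chi_i\le q$.

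Let $p_0=10^{-5}$, $B=\lceil p/p_0\rceil$ and $s=p/B$. Then $s\le p_0$, and either $B=1$ or $s\ge p_0/2$. For the analysis only, assign each polled neighbor independently and uniformly to one of $B$ groups. Each group is a poll at rate $s$. It defines a measure by \eqref{eq:P} with $s$ in place of $p$, and $P_i^{(k)}$ is the average of these $B$ measures. Let $\tilde P_i^{(k)}$ be the first of them. Its joint law with $Y_i$ is the one in Lemma~\ref{l4}.

Let $\kappa_i$ be the counting measure on the atoms of $\nu_i$, and define
\[
T_i=\frac{\kappa_i}{pd_i}+\mathbf 1\{B>1\}\frac{\kappa}{sd_i},\qquad
v=\frac q{pd}+\Big(1+\frac2{p_0}\Big)\frac Qd.
\]
Then $v\le C\Delta$ and
\begin{equation}\label{eq:pad}
|T_i|\le v,\quad \E|\tilde P_i^{(k)}+T_i|\le1+v,\quad T_i\le\frac2s\tilde P_i^{(k)}.
\end{equation}
We work with
\begin{gather*}
X_i^{(k)}=\log\frac{f_i}{L_i(\tilde P_i^{(k)}+T_i)},\qquad \ell_i=\log\frac{f_i}{L_i(\nu_i)},\\
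\tilde a_i^{(k)}=\E\log\frac{f_i}{L_i(\tilde P_i^{(k)})},\qquad I_i^{(k)}=I(Y_i;\tilde P_i^{(k)}),
\end{gather*}
and omit indices when they are fixed. Since $\tilde P\ge\nu_i/(2d)$, we have $X\le\ell+\Lambda$. The measure $\tilde P$ takes finitely many values, so $I$ and $\E e^{-X}$ are finite. Thus $X$ is integrable. In the same way $\tilde a$ and the quantity $a$ of Lemma~\ref{l4} are finite.

\emph{Step 1: Fit to the training data.} Let
\[
V_i^{(k)}(w)=\frac{1+|\{j\in\cN_i:w_j^{(k)}=w\}|}{d_i}.
\]
Then $V_i^{(K)}\le e^\Lambda V_i^{(0)}$. Fix an agent $j$ and an atom $w$ of $\nu_j$, and write $P=P_j^{(k)}$. Given $\cF_{k-1}$, the agent draws $w$ with probability $\sigma_j(w)=L_j(w)\E_{k-1}[P(w)/L_j(P)]$. If $\xi$ is the polling indicator of a neighbor that holds $w$, conditioning on $\xi=1$ shows that
\begin{equation}\label{eq:size}
\E_{k-1}\frac{\xi/p}{L_j(P)}\ge\E_{k-1}\frac1{L_j(P)+L_j(w)/(pd_j)}.
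\end{equation}
The same bound is trivial with $1$ in place of $\xi/p$. Summing these contributions to $P(w)$ and applying Jensen's inequality gives
\[
\frac{\sigma_j(w)}{V_j^{(k-1)}(w)L_j(w)}\ge\exp\Big(-\E_{k-1}\log L_j\Big(P+\frac{\kappa_j}{pd_j}\Big)\Big).
\]
The expectation in the exponent is at most $\E_{k-1}\log L_j(\tilde P+T_j)$. For $B=1$ the two are equal. For $B>1$, condition also on the poll and apply Lemma~\ref{l1} to the assignment of groups. There, $Z_u$ is the number of copies of head $u$ in the first group, $x_u=L_j(u)/(sd_j)$, and $x_0=L_j(\kappa+\kappa_j/p)/d_j$. Hence
\[
\sigma_j(w)\ge V_j^{(k-1)}(w)\,r_j(w)\,e^{U_j^{(k)}},\quad U_j^{(k)}=\E_{k-1}X_j^{(k)}-\ell_j.
\]
The new heads are independent given $\cF_{k-1}$. By Lemma~\ref{l1},
\[
\E_{k-1}\log V_i^{(k)}(w)\ge\log\Big(\frac1{d_i}\sum_{j\in\cN_i}\sigma_j(w)\Big).
\]
So \eqref{eq:growth} holds with $\delta=0$. By \eqref{eq:c}, $\E[c_i\ell_i]=(1-\zeta_i)\E\ell_i\le\E\ell_i$. Lemma~\ref{l3} now gives
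\begin{equation}\label{eq:fit}
\av{cX}\le\varepsilon_q+\zeta+\Lambda/K.
\end{equation}

\emph{Step 2: Removing the weights $c_i$.} Let
\[
\psi(x)=2\log\cosh\frac x2=x+2\log\frac{1+e^{-x}}2.
\]
It satisfies $\psi(x)\ge\min\{x^2,|x|\}/5$. Apply \eqref{eq:dv} to $\log((1+e^{-X})/2)$; this averaging with the true density is a standard device~\cite{geer}. By \eqref{eq:pad},
\begin{equation}\label{eq:b}
0\le\E\psi(X)\le b,\quad\text{where } b:=\E X+2I+v.
\end{equation}
Let $\bar X$ be $X$ clipped to $[-2\Lambda,2\Lambda]$. As $c\ge0$,
\[
(1-c)X\le|1-c||\bar X|+(X-2\Lambda)_++c\,(-X-2\Lambda)_+.
\]
We bound the three terms in turn. First, $\bar X^2\le10\Lambda\psi(X)$, so
\[
|1-c||\bar X|\le\tfrac12\psi(X)+5\Lambda(1-c)^2.
\]
Second, $(X-2\Lambda)_+\le(\ell-1)_+\le\ell-1+e^{-\ell}$, whose mean is at most $\E\ell$. Third,
\[
(-X-2\Lambda)_+\le e^{-X-2\Lambda}\le d^{-2}\,|\tilde P+T|\,L(\kappa)/f.
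\]
The mass $|\tilde P+T|$ is independent of all the data, and $\E[c_i|Y_i]\le1$. So the third term has mean at most $(1+v)Q/d^2\le2v$.

Together with \eqref{eq:c}, \eqref{eq:fit} and \eqref{eq:b}, these bounds give $\av X\le\av b/2+C\Delta$. By the definition of $b$,
\begin{equation}\label{eq:bI}
\av b\le4\av I+C\Delta.
\end{equation}

\emph{Step 3: Closing the feedback bound.} Let $u=L(T)/L(\tilde P+T)$, so that $\tilde a=\E X-\E\log(1-u)$. By \eqref{eq:pad}, $u\le2/(2+s)$. Convexity then gives $-\log(1-u)\le2u\log(3/s)$. If $X\le1$, then $u\le3L(T)/f$. If $X>1$, then $u\le1\le5\psi(X)$. Thus $\E u\le3v+5b$. Since $P$ is the average of $B$ measures, each with the same joint law with $Y_i$ as $\tilde P$, concavity gives $a\le\tilde a$. Altogether,
\begin{equation}\label{eq:a}
a\le\tilde a\le11\log(3/s)\,(b+v).
\end{equation}
The right side is nonnegative, so Lemma~\ref{l4} yields
\[
\av I\le528\,s\log(3/s)\,(\av b+v)+C\Delta\le\tfrac18\av b+C\Delta,
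\]
where we used $s\le10^{-5}$. With \eqref{eq:bI}, this proves
\begin{equation}\label{eq:closed}
\av b+\av I\le C\Delta,\qquad\av{\tilde a}\le C\log(3/s)\,\Delta.
\end{equation}

\emph{Step 4: Prediction.} Apply \eqref{eq:dv} to $\err_i(\tilde P)+\frac12\log(L_i(\tilde P)/f_i)$. Lemma~\ref{l2} and \eqref{eq:pad} give
\[
\E\,\err_i(\tilde P)\le I+\tilde a/2+v/2.
\]
For each $m$, the prediction under $P$ is a convex combination of the predictions under the $B$ group measures. By convexity of $h^2$, the error $\err_i(P)$ is at most the sum of their errors. Hence $\Err\le B(\av I+\av{\tilde a}/2+v/2)$. Since $B\le10^5$ and $\log(3/s)\le C\log(2/p)$, the theorem follows from \eqref{eq:closed}.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
\begin{proof}
Choose the measures in Assumption~\ref{a3} equal for equal $f_i$. Then $f_i=L_i(\nu_i)$ and $\E r_i(w)=1$. With $\beta=e^{2GR}$, the Lipschitz condition gives $1/\beta\le r_i\le\beta$ on $\cW$, and so $\chi_i\le\beta$. Put $M=pd$ and
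\[
X_i^{(k)}=-\log\big(L_i(P_i^{(k)})/f_i+\beta/M\big).
\]

\emph{Step 1: Fit to the training data.} We replace the count of a head by a soft count. Let
\[
\phi_w(u)=e^{-\|u-w\|^2/(2\eta)},\quad V_i^{(k)}(w)=\frac1{d_i}\sum_{j\in\cN_i}\phi_w(w_j^{(k)}).
\]
Then $e^{-2R^2/\eta}\le V_i^{(k)}\le1$ and $V_i^{(0)}\ge e^{-R^2/(2\eta)}$. Let $u^+$ be the result of agent $j$'s gradient step from $u$. The usual inequality for projected gradient descent~\cite{zinkevich} is
\[
\|u^+-w\|^2\le\|u-w\|^2-2\eta\log\frac{L_j(w)}{L_j(u)}+\eta^2G^2.
\]
Exponentiating gives
\begin{equation}\label{eq:swap}
L_j(u)\,\phi_w(u^+)\ge e^{-\eta G^2/2}\,L_j(w)\,\phi_w(u).
\end{equation}
So selection followed by a gradient step makes the soft count of $w$ grow almost as if $w$ itself were being selected.

Sum \eqref{eq:swap} over the polled heads $u$, and use \eqref{eq:size} with $L_j(u)/(pd_j)\le\beta f_j/M$. With $U_j^{(k)}=\E_{k-1}X_j^{(k)}$, Jensen's inequality gives
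\[
\E_{k-1}\phi_w(w_j^{(k)})\ge e^{-\eta G^2/2}\,V_j^{(k-1)}(w)\,r_j(w)\,e^{U_j^{(k)}}.
\]
Also $\log V_i^{(k)}\ge\log(V_i^{(k)}+1/d_i)-e^{2R^2/\eta}/d$. By Lemma~\ref{l1}, \eqref{eq:growth} holds with $\delta=\eta G^2/2+e^{2R^2/\eta}/d$. Lemma~\ref{l3} gives $\av{cX}\le\delta+\zeta+R^2/(2\eta K)$.

Let $Z=|P|+1/M$. Then $|X|\le\log\beta+|\log Z|$ and $\E Z\le3$, and Lemma~\ref{l1} gives $\E[1/Z]\le1$. Since $\log^2z\le z+1/z$, we get $\E X^2\le(2+\log\beta)^2$. By \eqref{eq:c} and the Cauchy--Schwarz inequality,
\[
\av X\le\av{cX}+(2+\log\beta)\sqrt{\zeta+\beta/d}.
\]
Because $g_P(Y_i)\ge f_i/\beta$, we have $e^{-X}\le(|P|+\beta^2/M)\,g_P(Y_i)/f_i$. Using $\E|P|\le1+1/d$, we conclude that
\begin{align}
\Big\langle\log\frac{f_i}{g_P(Y_i)}\Big\rangle\le{}&\delta+\zeta+\frac{R^2}{2\eta K}+\frac1d+\frac{\beta^2}M\notag\\
&+(2+\log\beta)\sqrt{\zeta+\beta/d}.\label{eq:fit2}
\end{align}

\emph{Step 2: Feedback.} We use sample compression~\cite{littlestone}. Define
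\[
\Psi_i(P)=\err_i(P)+\tfrac12\log\big(g_P(Y_i)/f_i\big)\le n+GR,
\]
and let $\lambda_i=d_i/(2d)\in[1/2,1]$. For fixed $P$, Lemma~\ref{l2} and Jensen's inequality give $\E e^{\lambda_i\Psi_i(P)}\le1$.

Fix $k$. Let $A$ contain each agent independently with probability $p$, independently of the run. Let $P_i'$ be given by \eqref{eq:P} with the poll $A\cap\cN_i$. Then $(Y_i,P_i')$ has the same law as $(Y_i,P_i^{(k)})$.

Condition on $A$. Each head $w_l^{(k-1)}$ is obtained from zero by gradient steps on the datasets along a walk that ends at $l$. The walk has fewer than $K$ nodes and may be empty. There are at most $(2d)^{K|A|}$ ways $\omega$ to choose such a walk for every $l\in A$. A fixed $\omega$ visits a set $\cU_\omega$ of at most $K|A|$ agents, and it defines measures $P_i^\omega$ that depend only on their datasets. Conditioning on those datasets shows that
\[
\E e^{Z_\omega}\le1,\qquad Z_\omega=\sum_{i\notin\cU_\omega}\lambda_i\Psi_i(P_i^\omega).
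\]
Hence $\E\max_\omega Z_\omega\le K|A|\log(2d)$. For the realized walks we have $P_i^\omega=P_i'$, and the visited agents contribute at most $K|A|(n+GR)$. Now average over $A$ and divide by $\sum_i\lambda_i\ge N/2$. This gives
\[
\av{\Psi_i(P_i^{(k)})}\le2pK\big(\log(2d)+n+GR\big).
\]
Adding half of \eqref{eq:fit2} proves the first bound. The second follows by substitution.
\end{proof}

\subsection{Proof of Corollary~\ref{c2}}
\begin{proof}
In both parts we apply Theorem~\ref{t1} with $q=Q$ and $\zeta=0$.

(a) Implied constants may depend on $n,F$ and $R$. An orthogonal transformation splits a dataset into $z=n^{-1/2}\sum_my_m$ and standard Gaussian residuals independent of $(z,\theta)$. Given $x=\sqrt n\,\theta$, the law of $z$ is $\mathsf N(x,I_F)$. Write $\varphi_v$ for the density of $\mathsf N(0,vI_F)$.

Let $t=(\log d)^{-1/2}$. The library is $\cW=t\mathbb Z^F\cap[-D,D]^F$, where $D$ is a sufficiently large multiple of $\sqrt{\log d}$. Thus $Q=\mathcal O((\log d)^F)$. Under $g_w$, let $z$ have density $\varphi_{1/2}(z-w)$, with independent standard Gaussian residuals. These densities are narrower than the true model, which lets a coarse grid represent every task distribution.

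By Poisson summation, uniformly in $u\in\mathbb R^F$ and $v\in\{1/4,1/2\}$,
\begin{equation}\label{eq:poisson}
(1-3d^{-4})^F\le t^F\sum_{w\in t\mathbb Z^F}\varphi_v(w-u)\le(1+3d^{-4})^F.
\end{equation}
Consider two laws of $(x,z,w)$, both with the true law of $x$. Under the first, $z\sim\mathsf N(x,I_F)$, and then $w\in t\mathbb Z^F$ has probabilities proportional to $\varphi_{1/4}(w-(x+z)/2)$. Under the second, $w\in t\mathbb Z^F$ has probabilities proportional to $\varphi_{1/2}(w-x)$, and then $z$ has density $\varphi_{1/2}(z-w\mathbf 1\{w\in\cW\})$. The first gives $z$ its true law, and the second gives it a library mixture. We have
\[
\varphi_1(z-x)\,\varphi_{1/4}\Big(w-\frac{x+z}2\Big)=\varphi_{1/2}(w-x)\,\varphi_{1/2}(z-w).
\]
By this identity and \eqref{eq:poisson}, the log-density ratio of the two laws is at most $\mathcal O(d^{-4})+\|z\|^2\mathbf 1\{w\notin\cW\}$.

Under the first law, $x$ and $z$ are sub-Gaussian. So is $w$, because \eqref{eq:poisson} gives $\E\exp(\|w-(x+z)/2\|^2)=\mathcal O(1)$. The choice of $D$ therefore makes $\Pr(w\notin\cW)\le d^{-2}$. Data processing and the Cauchy--Schwarz inequality give $\varepsilon_Q=\mathcal O(1/d)$. If $Q\le d$, Theorem~\ref{t1} proves the claim. Otherwise $d=\mathcal O(1)$, and the claim follows from $\Err\le n$.

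(b) Let $t=3Rd^{-1/(F+2)}$. The ball has a $t$-net of size $Q\le d^{F/(F+2)}$. Round $\nu$ to this net. Joint convexity of the divergence gives $\varepsilon_Q\le\lambda t^2$, and Theorem~\ref{t1} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{gatta} Z. Tian, Z. Zhang, Z. Yang, R. Jin, and H. Dai, ``Distributed learning over networks with graph-attention-based personalization,'' arXiv:2305.13041, 2023.
\bibitem{fedrep} L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, ``Exploiting shared representations for personalized federated learning,'' in \emph{Proc. ICML}, 2021.
\bibitem{gat} P. Veli\v{c}kovi\'c, G. Cucurull, A. Casanova, A. Romero, P. Li\`o, and Y. Bengio, ``Graph attention networks,'' in \emph{Proc. ICLR}, 2018.
\bibitem{ifca} A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, ``An efficient framework for clustered federated learning,'' in \emph{Proc. NeurIPS}, 2020.
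\bibitem{even} M. Even, L. Massouli\'e, and K. Scaman, ``On sample optimality in personalized collaborative and federated learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{philippenko} C. Philippenko, B. Le Bars, K. Scaman, and L. Massouli\'e, ``Adaptive collaboration for online personalized distributed learning with heterogeneous clients,'' arXiv:2507.06844, 2025.
\bibitem{fermanian} J.-B. Fermanian, B. Le Bars, and A. Bellet, ``Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings,'' arXiv:2603.02233, 2026.
\bibitem{fedpop} N. Kotelevskii, M. Vono, A. Durmus, and E. Moulines, ``FedPop: A Bayesian approach for personalised federated learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{ozkara} K. Ozkara, A. M. Girgis, D. Data, and S. Diggavi, ``A statistical framework for personalized federated learning and estimation: Theory, algorithms, and privacy,'' in \emph{Proc. ICLR}, 2023.
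\bibitem{zantedeschi} V. Zantedeschi, A. Bellet, and M. Tommasi, ``Fully decentralized joint learning of personalized models and collaboration graphs,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{fedem} O. Marfoq, G. Neglia, A. Bellet, L. Kameni, and R. Vidal, ``Federated multi-task learning under a mixture of distributions,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{deprl} G. Xiong, G. Yan, S. Wang, and J. Li, ``DePRL: Achieving linear convergence speedup in personalized decentralized learning with shared representations,'' arXiv:2312.10815, 2023.
\bibitem{galante} F. Galante, G. Neglia, and E. Leonardi, ``Scalable decentralized algorithms for online personalized mean estimation,'' in \emph{Proc. AAAI}, 2025.
\bibitem{robbins} H. Robbins, ``An empirical Bayes approach to statistics,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1956.
\bibitem{jiang} W. Jiang and C.-H. Zhang, ``General maximum likelihood empirical Bayes estimation of normal means,'' \emph{Ann. Statist.}, vol. 37, 2009.
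\bibitem{ignatiadis} N. Ignatiadis and S. Kankanala, ``Compound decisions and empirical Bayes via Bayesian nonparametrics,'' arXiv:2602.20115, 2026.
\bibitem{cannella} N. Cannella, A. Teh, Y. Han, and Y. Polyanskiy, ``Universal priors: Solving empirical Bayes via Bayesian inference and pretraining,'' arXiv:2602.15136, 2026.
\bibitem{wfr} Y. Yan, K. Wang, and P. Rigollet, ``Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow,'' arXiv:2301.01766, 2023.
\bibitem{zhou} M. Zhou, W. Xu, M. Fazel, and S. S. Du, ``Global convergence of gradient EM for over-parameterized Gaussian mixtures,'' arXiv:2506.06584, 2025.
\bibitem{sem} G. Celeux and J. Diebolt, ``The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem,'' \emph{Comput. Statist. Quart.}, vol. 2, 1985.
\bibitem{escobar} M. D. Escobar, ``Estimating normal means with a Dirichlet process prior,'' \emph{J. Amer. Statist. Assoc.}, vol. 89, 1994.
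\bibitem{griffiths} T. L. Griffiths and M. L. Kalish, ``Language evolution by iterated learning with Bayesian agents,'' \emph{Cognitive Science}, vol. 31, 2007.
\bibitem{zhang} T. Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{csiszar} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics and Decisions}, suppl. 1, 1984.
\bibitem{han} Y. Han, J. Jiao, and T. Weissman, ``Minimax estimation of discrete distributions under $\ell_1$ loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{kim} A. K. H. Kim and A. Guntuboyina, ``Minimax bounds for estimating multivariate Gaussian location mixtures,'' \emph{Electron. J. Statist.}, vol. 16, 2022.
\bibitem{karaganis} J. J. Karaganis, ``On the cube of a graph,'' \emph{Canad. Math. Bull.}, vol. 11, 1968.
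\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{bu} Y. Bu, S. Zou, and V. V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{domke} J. Domke and D. Sheldon, ``Importance weighting and variational inference,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{geer} S. van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge Univ. Press, 2000.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{littlestone} N. Littlestone and M. K. Warmuth, ``Relating data compression and learnability,'' Tech. Rep., Univ. of California, Santa Cruz, 1986.
\end{thebibliography}
\end{document}
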